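\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ptot}{P_{\mathrm{tot}}}
\newcommand{\Pmin}{P_{\mathrm{min}}}
\newcommand{\Lmax}{L_{\mathrm{max}}}
\newcommand{\Lcov}{L_{\mathrm{cover}}}
\newcommand{\Hin}{H_{\mathrm{in}}}
\newcommand{\Hout}{H_{\mathrm{out}}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wout}{W_{\mathrm{out}}}

\title{the maximum number of reasoning traces in a de bruijn dag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to the leading term of the exponent, how many reasoning traces a long context can support. If the valid next tokens depend on the last $c$ tokens from a vocabulary of size $V$, a finite set of traces is the set of start-to-answer paths in an acyclic subgraph of a De Bruijn graph. Nadgir, Balasubramanian and Chaudhari constructed such a subgraph whose edges are covered by a vanishing fraction of its paths. Their lower bound on the number of paths is less than $2^{cV}$. We prove that, with $o(V^c)$ start and answer nodes, the maximum is $2^{(1+o(1))V^c/c}$ as $c\to\infty$, uniformly in $V\ge2$. Our construction keeps their bound on the number of edges, and our upper bound holds for every acyclic subgraph. For fixed $c$ and $V\to\infty$, we determine the exponent within a factor $c/(c-1)$. We also show that covering by short traces costs nothing to leading order. A single subgraph can have $2^{(1-o(1))V^c/c}$ traces and a trace of length $(1-o(1))V^c$, while each of its edges lies on a trace of length at most $(2+o(1))c$. None of these three leading constants can be improved as $c\to\infty$.
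\end{abstract}

\section{introduction}

A model that reasons step-by-step can produce a trace it has never seen by recombining transitions that it has seen. The value of this ability depends on how many traces a given collection of transitions generates. \citet{nadgir} turned this into a combinatorial question. The De Bruijn graph $B(V,c)$ has the $V^c$ words of length $c$ as nodes, and an edge deletes the first token of a word and appends a new one. An ordering of the nodes selects the forward edges. These form a directed acyclic graph (DAG), whose paths from the first $S$ nodes to the last $N$ nodes are the reasoning traces.

Let $\Ptot$ be the number of traces, $|E|$ the number of edges they use, and $\Pmin$ the least number of traces that cover these edges. Suppose that $c\ge2$ and $S,N<\binom{c+m-1}{m-1}$ for an integer $1<m<V/2$. The main result of \citet[Theorem~1]{nadgir} is that ordering the nodes by digit-sum gives
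\begin{equation}\label{eq:old}
\Ptot\ge\sum_{t=0}^{V-2m}\binom{V-2m}{t}^{c}
\qquad\text{and}\qquad
\Pmin\le|E|\le\frac{V^c(V+1)}2 .
\end{equation}
Their Theorem~2 adds that, with suitable tie-breaking, some trace has length at least $c(V-2m+1)$ and traces of length at most $2c+1$ cover all edges. To our knowledge these are the best bounds available. The sum in \eqref{eq:old} is at most $2^{c(V-2m)}$, whereas the trivial upper bound on $\Ptot$ is $2^{V^c}$. This paper locates the maximum between the two. In the following summary, $S+N=o(V^c)$.

\textbf{1. A De Bruijn DAG can have doubly exponentially many traces.}
For every $V,c\ge2$ we construct an ordering with $\log_2\Ptot\ge(1-o(1))V^c/c$, where the error vanishes as soon as $V$ or $c$ grows. The ordering satisfies the edge bound in \eqref{eq:old}. Thus $O(cV\log\Ptot)$ traces cover all of its edges.

\textbf{2. No ordering has a larger exponent.}
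We prove a matching upper bound as $c\to\infty$, uniformly in $V$. The smallest possible value of $\Pmin/\Ptot$ is therefore $2^{-(1+o(1))V^c/c}$. For fixed $c$ and large $V$, our upper bound has $c-1$ in place of $c$.

\textbf{3. Short traces can cover a DAG with the optimal exponent.}
We raise the length of the longest trace from order $cV$ to $(1-o(1))V^c$, while retaining $2^{(1-o(1))V^c/c}$ traces. The covering length is at most $2c+1$ when $V/c\to\infty$. It is at most $(2+o(1))c$ for every vocabulary, including a binary one, when $c\to\infty$.

\section{the largest de bruijn dag has one binary choice per $c$ contexts}

Throughout, $V,c\ge2$, the tokens are $0,\dots,V-1$, and $S,N\ge1$ satisfy $S+N\le V^c$. Write
\[
n=V^c,\qquad M=n-S-N .
\]
Given an ordering $\pi$ of the nodes of $B(V,c)$, the first $S$ nodes are \emph{start} nodes, the last $N$ are \emph{answer} nodes, and the other $M$ are \emph{inner} nodes. An edge $u\to v$ is \emph{forward} if $\pi(u)<\pi(v)$, and a path is \emph{increasing} if all its edges are forward. A \emph{trace} is an increasing path from a start node to an answer node whose other nodes are inner. The De Bruijn DAG $D_\pi$ is the union of all traces, and $E$ is its edge set. Lengths count edges. We write $\Lmax$ for the greatest length of a trace, and $\Lcov$ for the least $L$ such that every edge of $D_\pi$ lies on a trace of length at most $L$. These are the quantities studied by \citet{nadgir}. We disregard orderings with no trace. All proofs are in Appendix~\ref{app}.

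\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds with $\delta(V,c)=C_0\ln(c+V)/(c+V)$. For all $V,c\ge2$ there is an ordering $\pi$ for which, for every choice of $S$ and $N$,
\begin{equation}\label{eq:lower}
\log_2\Ptot\ge\frac{M-\delta(V,c)\,n}{c},\qquad
\Pmin\le|E|\le\frac{V^c(V+1)}2,\qquad
\Lmax=M+1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:upper}
For every ordering $\pi$ and every integer $1\le k<c$,
\begin{equation}\label{eq:upper}
\log_2\Ptot\le\frac{M}{c-k}+5c\,V^{c-k/2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
With absolute implied constants,
\[
\max_\pi\log_2\Ptot=\frac Mc+O\!\left(\frac{n\log c}{c^2}\right),
\qquad
\min_\pi\log_2\frac{\Pmin}{\Ptot}=-\frac Mc+O\!\left(\frac{n\log c}{c^2}\right).
\]
If $c$ is fixed, $V\to\infty$ and $S+N\le n/2$, then
\[
(1-o(1))\frac Mc\le\max_\pi\log_2\Ptot\le(1+o(1))\frac M{c-1}.
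\]
\end{corollary}

The hypothesis of \eqref{eq:old} forces $V\ge5$ and $S,N<m^c$. It therefore implies
\begin{equation}\label{eq:range}
S+N<2\left(\frac{V-1}2\right)^{c}\le\min\{n/2,\,(V-2)^c\},
\end{equation}
so the conditions on $S$ and $N$ in this paper include the whole earlier range. Theorem~\ref{thm:upper} also applies to any acyclic subgraph with $S$ designated sources and $N$ other designated sinks, since we may take $\pi$ to be a topological order that puts them first and last.

The idea behind the lower bound is as follows. The rotations of a word form a cycle in $B(V,c)$, called a necklace, and there are about $n/c$ necklaces. The classical cycle-joining method splices them into one Hamiltonian cycle along a spanning tree. A necklace that is a leaf of the tree becomes a detour which a trace is free to skip. For example, the bracketed necklace is optional in
\[
001\to[\,011\to110\to101\,]\to010\to100 .
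\]
We choose a tree in which almost every necklace is a leaf. This gives about $n/c$ independent binary choices.

For the upper bound, we reveal the nodes in order and count partial traces according to their last $k$ tokens. A trace that reaches a typical context has just passed through $c-k$ different such endings, all determined by the context. The number of new traces is therefore bounded by each of $c-k$ different counters. It follows that one new node can at most double the \emph{product} of the $c-k$ largest counters. In this amortized sense, each doubling of the number of traces uses up $c-k$ nodes.

\begin{remark}[\textbf{What happens for a fixed context length?}]
Corollary~\ref{cor} gives the leading constant as $c\to\infty$, however $V$ behaves. For fixed $c$ and $V\to\infty$, it shows that the exponent has order $V^c$ but leaves a factor $c/(c-1)$. We do not determine the constant in this regime.
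\end{remark}

\section{short traces can cover a de bruijn dag with the optimal exponent}

Theorem~\ref{thm:lower} gives no control on $\Lcov$. To cover the edges by short traces, we set aside a few nodes that lead quickly from a start node into the long path, and a few that lead quickly from it to an answer node. For a large vocabulary, it is enough to reserve two tokens for this purpose.

\begin{theorem}\label{thm:largeV}
Let $V\ge4$ and $n_0=(V-2)^c$, and suppose that $M_0=n_0-S-N\ge0$. There is an ordering with
\[
\Lcov\le2c+1,\qquad \Lmax\ge M_0+2c+1,\qquad
\log_2\Ptot\ge\frac{M_0-\delta(V-2,c)\,n_0}{c}.
\]
\end{theorem}

This keeps the covering length of \citet{nadgir}, and $n_0=(1-o(1))n$ when $V/c\to\infty$. For a fixed vocabulary, however, reserving a token discards almost all long contexts. The next theorem reserves rare patterns instead.

\begin{theorem}\label{thm:allV}
For every $0<\varepsilon<1$ there is $c_0$ with the following property. For all $c\ge c_0$, $V\ge2$ and $S+N\le n/2$, there is an ordering with
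\[
\Lcov\le(2+\varepsilon)c,\qquad \Lmax\ge(1-\varepsilon)M,\qquad
\log_2\Ptot\ge(1-\varepsilon)\frac Mc .
\]
\end{theorem}

\begin{proposition}\label{prop:cover}
Every ordering satisfies $\Lcov\ge2\left\lfloor\log_V\bigl(\Lmax/(S+N)\bigr)\right\rfloor$.
\end{proposition}

The pattern used for Theorem~\ref{thm:allV} is a run of $\Theta(\log c)$ odd tokens. We choose its length so that a typical necklace has no such run, but has many places where changing one token creates one. The necklaces with a run are then few, and yet they touch almost every other necklace at closely spaced points. We use them for the entrances, the exits and the internal part of the tree.

The bound on $\Lmax$ in Theorem~\ref{thm:allV} is asymptotically optimal because $\Lmax\le M+1$ always holds. The bound on $\log_2\Ptot$ is asymptotically optimal by Corollary~\ref{cor}. If $S+N=V^{o(c)}$, Proposition~\ref{prop:cover} shows that $\Lmax=\Omega(n)$ forces $\Lcov\ge(2-o(1))c$. In this range, the least possible value of $\Lcov/\Lmax$ among orderings with $\Lmax=\Omega(n)$ is thus $(2+o(1))c/V^c$ as $c\to\infty$. The earlier bound on this ratio, $(2c+1)/(c(V-2m+1))$, does not tend to zero when $V$ is fixed.

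\section{related work and discussion}

\textbf{De Bruijn DAGs.}
The model and the quantities we optimize are due to \citet{nadgir}. Along a path in their ordering the digit-sum never decreases, and the paths they count have length $O(cV)$. Our orderings allow a trace to visit almost every context. The device of reaching a node through a string of $0$'s, and leaving it through a string of $(V-1)$'s, comes from their proof of Theorem~2. We reuse it in Theorem~\ref{thm:largeV}.

\textbf{Cycle joining and trees with many leaves.}
The Hamiltonicity of $B(V,c)$ is classical \citep{debruijn,fredricksen}, and by itself it gives $\Lmax=M+1$. Joining necklaces along a tree is a standard way to construct De Bruijn sequences \citep{fredricksen,sawada}. Connected graphs of large minimum degree have spanning trees in which almost all vertices are leaves \citep{caro}, and \citet{griggs} studies such trees in hypercubes. Lemma~\ref{lem:dom} applies two standard arguments to the graph of necklaces: the random choice of a dominating set \citep{alon}, and the observation of \citet{duchet} that it can be made connected at the cost of a factor of three. Our contribution in Theorem~\ref{thm:lower} is to use the leaves as independent detours.

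\textbf{Extremal problems for paths.}
\citet{hajac} maximize the number of paths over acyclic digraphs with a given number of edges. \citet{tuite} count paths of fixed length in digraphs whose short walks are determined by their endpoints, by recording regularly spaced vertices. In our setting, recording every $c$-th node gives $\log_2\Ptot=O(n\log c/c)$. The product of counters in Lemma~\ref{lem:product} removes the logarithm and yields the sharp constant. A different extremal problem in $B(V,c)$ asks for the most edges in a subgraph where a walk is determined by its endpoints and its length \citep{hofmeister,cao}.

\textbf{Rare patterns in words.}
Treating separately the few words that repeat a subword of logarithmic length is a familiar step in the analysis of minimizers \citep{zheng}. Locating a position by a pattern that is forbidden elsewhere goes back to synchronizing codes \citep{gilbert}. We use the first idea in Theorem~\ref{thm:upper} and the second in Theorem~\ref{thm:allV}.

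\textbf{Scope of the results.}
Like the theorems they improve, our constructions concern specially chosen orderings and specially chosen covering traces. They measure the largest possible gain from composing known transitions. Apart from the bounds that hold for all orderings, they do not describe random orderings, and they make no claim about how many random samples a transformer needs.

\appendix

\section{mathematical results about de bruijn dags}\label{app}

We write a node as $x=x_0\dots x_{c-1}$, with positions taken modulo $c$, and write $a^j$ for $j$ copies of a token $a$. A walk corresponds to a string, and its nodes are the \emph{windows} of the string, that is, its subwords of length $c$. In particular, a walk of length at most $c$ is determined by its length and its endpoints.

\subsection{almost every necklace can be made optional}

Let $\varrho x=x_1\dots x_{c-1}x_0$, so that $x\to\varrho x$ is an edge. A \emph{necklace} is an orbit of $\varrho$. Its size divides $c$, and at most
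\begin{equation}\label{eq:periodic}
\sum_{1\le d\le c/2}V^d\le2V^{c/2}
\end{equation}
nodes lie in necklaces of size less than $c$. Hence there are $O(n/c)$ necklaces.

Two nodes are \emph{conjugate} if they differ in position $0$ and nowhere else. Conjugate nodes have the same out-neighbors. They have different digit-sums, so they lie in different necklaces. Let $\Gamma$ be the undirected graph on the necklaces in which two necklaces are adjacent if they contain conjugate nodes. If $x$ and $x'$ differ only in position $j$, then $\varrho^jx$ and $\varrho^jx'$ are conjugate. It follows that $\Gamma$ is connected.

Regard a path $Z$ as a list of distinct nodes. Suppose that $x\in Z$ is conjugate to $x'$, and that the necklace $C$ of $x'$ is disjoint from $Z$. To \emph{insert $C$ at $x$} is to place the block
\[
\varrho x',\ \varrho^2x',\ \dots,\ \varrho^{|C|}x'=x'
\]
immediately after $x$. The result is a path, because $x$ and $x'$ have the same out-neighbors. If $Z$ is \emph{closed}, meaning that there is an edge from its last node to its first, then so is the result. This is the cycle-joining operation.

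\begin{lemma}\label{lem:leaves}
Let $Z_0$ be a path, called the spine. Take distinct necklaces disjoint from $Z_0$, called leaves, and insert them one after another, each at a node of $Z_0$. In the resulting path $Z$, each leaf is a block of consecutive nodes, and deleting any family of leaves from $Z$ gives a path.
\end{lemma}

\begin{proof}
Each block is placed immediately after a spine node, so it never splits an earlier block. Deleting a family of leaves gives the list that we would have obtained by omitting their insertions. That list is a path.
\end{proof}

Order the nodes along $Z$. If $\ell$ leaves lie strictly between two nodes of $Z$, Lemma~\ref{lem:leaves} gives at least $2^\ell$ increasing paths between these nodes.

\begin{lemma}\label{lem:dom}
Let $\Delta=\max\{c,V\}$. There is a set $K$ of $O\bigl(n\ln\Delta/(c\Delta)\bigr)$ necklaces that induces a connected subgraph of $\Gamma$, such that every necklace outside $K$ has a neighbor in $K$.
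\end{lemma}

\begin{proof}
Call a necklace \emph{exceptional} if its closed neighborhood in $\Gamma$ has fewer than $\Delta$ members. Identify words with vectors in $\mathbb Z_V^c$, with standard basis $e_0,\dots,e_{c-1}$. The $V$ words $x+ae_0$, $a\in\mathbb Z_V$, lie in distinct necklaces. So no necklace is exceptional if $V\ge c$.

Suppose that $V<c$ and that the necklace of $x$ is exceptional. Two of the $c$ words $x+e_i$ must then lie in the same necklace, so
\[
x+e_i=\varrho^d(x+e_j)\qquad\text{for some } i\ne j \text{ and } 1\le d<c .
\]
For fixed $i,j,d$, the set of solutions $x$ is empty or a coset of the kernel of $1-\varrho^d$. This kernel has $V^{\gcd(c,d)}\le V^{c/2}$ elements. Thus there are at most $c^3V^{c/2}=O(n/c^2)$ exceptional necklaces. In both cases their number is $O(n/(c\Delta))$.

Select each necklace independently with probability $p=\ln\Delta/\Delta$. Then add every necklace whose closed neighborhood contains no selected necklace. A necklace that is not exceptional is added with probability at most $(1-p)^\Delta\le1/\Delta$. Taking expectations, we find a dominating set of size $O(n\ln\Delta/(c\Delta))$.

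If a dominating set induces a disconnected subgraph, take a shortest path in $\Gamma$ joining two different components. Its length is at most three. Otherwise its third vertex would be adjacent to some component, giving a shorter such path. Adding its at most two internal vertices reduces the number of components. Repeating this step makes the set connected and at most triples its size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $K$ from Lemma~\ref{lem:dom}. Begin with one necklace of $K$, listed in rotation order. Insert the other members of $K$ so that each is adjacent to one already present. This gives a closed spine with at most $c|K|$ nodes. Insert every remaining necklace as a leaf. We obtain a closed path through all $n$ nodes, and we let $\pi$ be the order along it.

First, we count traces. The subpath from the last start node to the first answer node is a trace of length $M+1$, and no trace can be longer. At least $M-c|K|$ inner nodes belong to leaves. Each leaf has at most $c$ nodes, and at most two leaves contain both inner nodes and other nodes. Hence at least $M/c-|K|-2$ leaves consist entirely of inner nodes. For a suitable absolute constant $C_0$ we have $c|K|+2c\le\delta(V,c)\,n$. By Lemma~\ref{lem:leaves}, there are at least
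\begin{equation}\label{eq:twoends}
2^{(M-\delta(V,c)n)/c}
\end{equation}
traces from the last start node to the first answer node.

Second, we count edges. Let $\sigma(u)$ be the successor of $u$ on the closed path. As $\sigma$ is a bijection, each edge of $B(V,c)$ has the form $u\to\sigma(u')$ for a unique $u'$, and $u'$ has the same last $c-1$ tokens as $u$. If $\pi(u')<\pi(u)$, then $\pi(\sigma(u'))=\pi(u')+1\le\pi(u)$ and the edge is not forward. Each of the $V^{c-1}$ possible common suffixes therefore accounts for at most $\binom{V+1}2$ forward edges. This gives $|E|\le V^c(V+1)/2$. Choosing one trace through each edge shows that $\Pmin\le|E|$.
\end{proof}

\subsection{a product of counters bounds the number of traces}

Fix $1\le k<c$ and put $r=c-k$. For a node $v$ and $1\le d\le r$, let
\[
z_d(v)=v_{r-d}\dots v_{c-1-d}.
\]
This word has length $k$. On any walk, the node $d$ steps before $v$ ends with $z_d(v)$. Call $v$ \emph{plain} if $z_1(v),\dots,z_r(v)$ are distinct.

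\begin{lemma}\label{lem:product}
Let $Y$ be an ordered set of $\mu$ plain nodes. There are at most $2^{\mu/r}$ increasing paths in $Y$ with any given first and last node.
\end{lemma}

\begin{proof}
Fix $s\in Y$. Let $f(v)$ be the number of increasing paths in $Y$ from $s$ to $v$, with $f(s)=1$. Keep a counter $X_z$ for each word $z$ of length $k$, initially equal to $1$. Process the nodes of $Y$ in order. When processing $v$, add $f(v)$ to the counter indexed by the last $k$ tokens of $v$.

We claim that, just before $v$ is processed,
\begin{equation}\label{eq:counter}
f(v)\le X_{z_d(v)}\qquad\text{for every }1\le d\le r .
\end{equation}
This is clear for $v=s$, so let $v\ne s$. If a path from $s$ to $v$ has length $j\le r$, then $s$ ends with $z_j(v)$. Since $v$ is plain, this determines $j$, and hence the path. So there is at most one such path. From each longer path, delete the last $d$ edges. What remains is an increasing path from $s$ to an already processed node that ends with $z_d(v)$. This map is injective, because the deleted walk is determined by its endpoints and its length $d\le c$. There are thus at most $X_{z_d(v)}-1$ longer paths, which proves \eqref{eq:counter}.

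There are at least $r$ counters, since $s$ is plain. Define
\[
\Phi=\max_{|J|=r}\ \prod_{z\in J}X_z .
\]
We show that processing $v$ at most doubles $\Phi$. Let $X$ and $\Phi$ denote the values before the update, let $z$ index the updated counter, and let $J$ be any set of $r$ indices. If $z\notin J$, the product over $J$ is unchanged. If $z\in J$, then one of the $r$ distinct words $z_d(v)$, say $z'$, lies outside $J\setminus\{z\}$. By \eqref{eq:counter}, the new product over $J$ is
\[
(X_z+f(v))\prod_{y\in J\setminus\{z\}}X_y
\le2\max\{X_z,X_{z'}\}\prod_{y\in J\setminus\{z\}}X_y\le2\Phi .
\]
Initially $\Phi=1$, so $\Phi\le2^\mu$ throughout. Multiplying the $r$ inequalities \eqref{eq:counter} gives $f(v)^r\le2^\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In a uniformly random word, two subwords of length $k$ at specified distinct positions agree with probability $V^{-k}$. This holds even when they overlap, because each of the $k$ tokens of the later subword is prescribed by an earlier token. If $b$ is the number of inner nodes that are not plain, it follows that
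\[
b+1\le\binom r2V^{c-k}+1\le c^2V^{c-k}.
\]
These $b$ nodes divide the other inner nodes into $b+1$ intervals of $\pi$, possibly empty. Let their sizes be $\mu_0,\dots,\mu_b$, so that $\sum_i(\mu_i+1)=M+1\le n$.

A trace meets each interval in a possibly empty increasing path. By Lemma~\ref{lem:product}, there are at most $1+\mu_i^2\,2^{\mu_i/r}\le(\mu_i+1)^2\,2^{\mu_i/r}$ possibilities in interval $i$. The trace is determined by these paths, its two endpoints, and the subset of the $b$ dividing nodes that it visits. We use the elementary inequality $1+2\log_2y\le3\sqrt y$ for $y\ge1$, and then Cauchy--Schwarz, to obtain
\begin{align*}
\log_2\Ptot
&\le2\log_2n+\frac Mr+\sum_{i=0}^b\bigl(1+2\log_2(\mu_i+1)\bigr)\\
&\le3\sqrt n+\frac Mr+3\sqrt{(b+1)n}
\ \le\ \frac Mr+(3+3c)V^{c-k/2}.
\end{align*}
Since $3+3c\le5c$, this proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
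We have $\delta(V,c)=O(\log c/c)$, so Theorem~\ref{thm:lower} gives the required lower bound on $\max_\pi\log_2\Ptot$. For the upper bound, take $k=\lceil6\log_2c\rceil$. If $k\le c/2$, Theorem~\ref{thm:upper} gives
\[
\log_2\Ptot\le\frac Mc+\frac{(2k+5)n}{c^2}.
\]
Only finitely many $c$ have $k>c/2$, and for these the bound $\Ptot\le2^n$ suffices. The estimate for the ratio follows because $1\le\Pmin\le V^{c+1}$ and $\log_2V^{c+1}=O(n/c^2)$. For fixed $c$, use $\delta(V,c)\to0$ in Theorem~\ref{thm:lower} and $k=1$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{short covers for large vocabularies}

The remaining constructions order only a subset of the nodes. The following lemma places the other nodes without creating an edge that needs a long trace.

\begin{lemma}\label{lem:complete}
Let $W$ be an ordered set of nodes with $2\le|W|\le M+2$, first node $s$ and last node $t$. Suppose that every node of $W$ lies on an increasing path in $W$ from $s$ to $t$. Let $a(v)$ and $b(v)$ be the least lengths of increasing paths in $W$ from $s$ to $v$ and from $v$ to $t$, respectively. Suppose that
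\begin{enumerate}
\item[(i)] $a(u)+1+b(v)\le\Lambda$ for every forward edge $u\to v$ in $W$;
\item[(ii)] $\max\{a(v),b(v)\}+3\le\Lambda$ for every $v\in W$.
\end{enumerate}
Then there is an ordering $\pi$ with $\Lcov\le\Lambda$ for which every increasing path in $W$ from $s$ to $t$ is a trace.
\end{lemma}

\begin{proof}
There are at least $S+N-2$ nodes outside $W$. Take $s$ and $S-1$ of them as start nodes, and $t$ and $N-1$ others as answer nodes. Divide the remaining nodes outside $W$ into three sets. The set $U_0$ consists of those with no edge from a start node. The set $U_1$ consists of those with an edge from a start node, and also an edge to $W\setminus\{s\}$ or to an answer node. The set $U_2$ contains the rest. Let $\pi$ list
\[
\text{start nodes},\quad U_0,\quad U_1,\quad U_2,\quad W\setminus\{s,t\},\quad\text{answer nodes},
\]
keeping the given order on $W$. Every increasing path in $W$ from $s$ to $t$ is then a trace.

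No trace meets $U_0$, since its first node in $U_0$ would follow a start node. No trace meets $U_2$, since its last node in $U_2$ would be followed by a node of $W\setminus\{s\}$ or by an answer node.

Let $u\to v$ be an edge of $D_\pi$. Suppose first that $u$ is a start node or lies in $U_1$. Then $u$ can be reached from a start node in at most one step, and an answer node can be reached from $v$ in at most $1+\max_Wb$ steps. By (ii), this gives a trace through the edge of length at most $\Lambda$. Otherwise $u\in W$. We use (i) if $v\in W$, and (ii) if $v$ is an answer node outside $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largeV}]
Put $\omega=V-1$. Apply the construction of Theorem~\ref{thm:lower} to the vocabulary $\{1,\dots,V-2\}$, with the given $S$ and $N$. Let $Z$ be the subpath from its last start node to its first answer node, so that $|Z|=M_0+2$. Below, $y$ ranges over possibly empty words in this smaller vocabulary. Let $W$ list the following nodes, with ties broken arbitrarily:
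\begin{enumerate}
\item all nodes $0^iy$ with $i\ge1$, in order of decreasing $i$;
\item the nodes of $Z$, in their order;
\item all nodes $0^iy\,\omega^j$ with $i\ge0$ and $j\ge1$, in order of increasing $j$.
\end{enumerate}
Then $s=0^c$, $t=\omega^c$, and $|W|\le(n-n_0)+M_0+2=M+2$.

Every node $v\in W$ has the form $0^iy\,\omega^j$ with $i,j\ge0$. The windows of the string $0^cy\,\omega^c$ form an increasing path in $W$ through $v$. Indeed, a window can avoid both $0$ and $\omega$ only if $y$ has length $c$, and that window is then $v\in Z$. This path shows that $a(v)\le c-i$ and $b(v)\le c-j$. Since $c+3\le2c+1$, Lemma~\ref{lem:complete} applies with $\Lambda=2c+1$.

Every increasing path between the ends of $Z$ extends to a trace by adding $c$ edges on each side. The path $Z$ itself gives the bound on $\Lmax$, and \eqref{eq:twoends} gives the bound on $\Ptot$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
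Let $d=\lfloor\log_V(\Lmax/(S+N))\rfloor$. We may assume that $d\ge1$. Fewer than $SV^d$ nodes can be reached from a start node in fewer than $d$ steps. Fewer than $NV^d$ nodes can reach an answer node in fewer than $d$ steps. Since $D_\pi$ has more than $\Lmax\ge(S+N)V^d$ nodes, one of its nodes has neither property. Any trace through an edge incident to this node has length at least $2d$.
\end{proof}

\subsection{short covers for every vocabulary}

Fix $0<\varepsilon<1$ and put $R=\lceil13/\varepsilon\rceil$. In this subsection $c$ is sufficiently large. All estimates are uniform in $V$, $S$ and $N$, and implied constants may depend on $R$.

Let $\alpha=\lfloor V/2\rfloor/V\in[1/3,1/2]$ be the fraction of odd tokens. Let $k$ be the least integer with $c\alpha^k\le(\ln c)^{-1/2}$. Then
\begin{equation}\label{eq:k}
k=\Theta(\log c),\qquad c\alpha^k\to0,\qquad kc\alpha^k\to\infty .
\end{equation}
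Put $w=\lfloor3c/R\rfloor$ and $h=\lfloor c/(2R)\rfloor$. The positions $p_i=\lfloor ic/R\rfloor$, $1\le i<R$, are called \emph{ports}. The positions $0,h,p_1,\dots,p_{R-1}$ are pairwise more than $3k+10$ apart in the cyclic order.

A word $x$ is \emph{marked} if it satisfies the following conditions.
\begin{enumerate}
\item The tokens $x_0,\dots,x_{k-1}$ are odd, and $x_k$ and $x_{c-1}$ are even.
\item The word $x_k\dots x_{c-1}$ contains no $k$ consecutive odd tokens.
\item The tokens $x_{p-1}$ and $x_p$ are even for every port $p$.
\item The parities of $(x_h,x_{h+1})$ are (even, even), (odd, even) or (even, odd).
\end{enumerate}
In these three cases we say that $x$ has \emph{type} core, in or out, respectively. We call $x_0\dots x_{k-1}$ its \emph{marker}. The marker is the only occurrence of $k$ cyclically consecutive odd tokens in $x$. So the necklace of $x$ has $c$ nodes and contains no other marked word. We say that $\varrho^jx$ has \emph{phase} $j\in\mathbb Z_c$.

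A node is a \emph{contact} of type $\tau$ if it is conjugate to $\varrho^jx$ for some marked word $x$ of type $\tau$ and some $0\le j<k$. A necklace is \emph{good} if it has $c$ nodes, its words have no $k$ cyclically consecutive odd tokens, and any $w$ consecutive nodes $u,\varrho u,\dots,\varrho^{w-1}u$ of it include a contact of each type.

\begin{lemma}\label{lem:good}
All but $o(n)$ nodes lie in good necklaces.
\end{lemma}

\begin{proof}
Let $u$ be a uniformly random node. By \eqref{eq:periodic} and \eqref{eq:k}, with probability $1-o(1)$ its necklace has size $c$ and it has no $k$ cyclically consecutive odd tokens.

Fix a type $\tau$. Let $F$ consist of the positions $k,c-1,h,h+1$, together with $p-1$ and $p$ for every port $p$. For $i\in\mathbb Z_c$, let $G_i$ be the event that $\varrho^iu$ has exactly one even token in positions $0,\dots,k-1$, and has the parities required by type $\tau$ on $F$. Its probability is
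\[
q=\beta k(1-\alpha)\alpha^{k-1},\qquad\text{where }3^{-(2R+2)}\le\beta\le1 .
\]
By \eqref{eq:k}, $cq\to\infty$ and $kq\to0$. Suppose that $G_i$ holds, with the even token in position $j$, and that $u$ has no $k$ cyclically consecutive odd tokens. Replacing this token of $\varrho^iu$ by $1$ gives a marked word of type $\tau$. Thus $\varrho^{i+j}u$ is a contact of type $\tau$.

We next bound the dependence between the events. Let $i'=i+d$ with $1\le d<k$. If both $G_i$ and $G_{i'}$ hold, then $u_{i'-1}$ is the only even token among $u_i,\dots,u_{i+k-1}$, and $u_{i+k}$ is the only even token among $u_{i'},\dots,u_{i'+k-1}$. Hence
\[
\Pr(G_i\cap G_{i+d})\le\alpha^{k+d-2},
\]
and the sum over $d$ is at most $2\alpha^{k-1}=O(q)$. If $i$ and $i'$ have cyclic distance at least $k$, the two blocks of $k$ positions are disjoint, so $\Pr(G_i\cap G_{i'})\le(q/\beta)^2$. Finally, $G_i$ depends on $O(1)$ intervals of at most $k+2$ positions, so it is independent of $G_{i'}$ for all but $O(k)$ values of $i'$.

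Partition $\mathbb Z_c$ into $R$ intervals of sizes $\lfloor c/R\rfloor$ or $\lceil c/R\rceil$. For one such interval $J$, let $T$ count the $i\in J$ for which $G_i$ holds. The preceding estimates give
\[
\mathbb ET=|J|q\to\infty,\qquad
\operatorname{Var}T\le|J|\bigl(O(q)+O(kq^2)\bigr)=O(|J|q).
\]
By Chebyshev's inequality, $\Pr(T=0)=o(1)$. So with probability $1-o(1)$ we have $T>0$ for all $R$ intervals and all three types. Since $w\ge2\lceil c/R\rceil+k$, any $w$ consecutive residues contain one of the intervals together with the next $k$ residues. They therefore contain the index of a contact of each type.
\end{proof}

We now build the entrances and exits. Put $s=1^{c-2}01$ and $t=101^{c-2}$, and define two kinds of gates.
\begin{itemize}
\item An \emph{entry gate} is a node $\varrho^px$ with $x$ of type core and $p$ a port, or a node $\varrho^{-1}x$ with $x$ of type in. It begins with an even token.
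\item An \emph{exit gate} is a node $\varrho^px$ with $x$ of type core and $p$ a port, or a node $\varrho^{k+1}x$ with $x$ of type out. It ends with an even token.
\end{itemize}
For an entry gate $y$, the windows of $sy$ form a walk of length $c$ from $s$ to $y$. The window that uses $j$ tokens of $s$, where $1\le j\le c$, is an \emph{entry ramp node of depth $j$}. Exit ramp nodes are defined in the same way from the string $yt$, for an exit gate $y$, with depth counting the tokens of $t$. Let
\begin{align*}
\Hin&=\{\text{entry ramp nodes}\}\cup\{\varrho^jx: x\text{ of type in},\ -1\le j\le k-1\},\\
\Hout&=\{\text{exit ramp nodes}\}\cup\{\varrho^jx: x\text{ of type out},\ 1\le j\le k+1\}.
\end{align*}

\begin{lemma}\label{lem:disjoint}
The following four sets are pairwise disjoint: $\Hin$, $\Hout$, the set of rotations of core words, and the union of the good necklaces.
\end{lemma}

\begin{proof}
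Necklaces of marked words of different types are distinct, and none of them is good. So we need only exclude coincidences that involve a ramp node. Call a ramp node \emph{far} if its depth is at least $k+3$, and \emph{near} otherwise.

A far entry ramp node begins with $k+1$ odd tokens. It does not end with $k+1$ odd tokens, because all runs of odd tokens after the $0$ of $s$ have length at most $k$. Symmetrically, a far exit ramp node ends with $k+1$ odd tokens and does not begin with them. No other node in the four sets contains $k+1$ consecutive odd tokens. This deals with far nodes.

Consider a near ramp node $v$ of depth $j$, with gate $\varrho^gx$. For an entry ramp, $v=\varrho^{g-j}x^*$, where $x^*$ is obtained from $x$ by writing the last $j$ tokens of $s$ in positions $g-j,\dots,g-1$. For an exit ramp, $v=\varrho^{g+j}x^*$, where the first $j$ tokens of $t$ are written in positions $g,\dots,g+j-1$. In every case the positions $c-1,0,\dots,k$ and $h,h+1$ are untouched, and the exponent $g\mp j$ lies outside $\{0,\dots,k\}$ modulo $c$.

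Consequently $v$, read as a linear word, contains a run of exactly $k$ odd tokens with an even token on each side, namely the marker of $x$. It contains no other such run. Indeed, a run supplied by $s$ or $t$ has length one or touches an end of $v$, and the even token at the boundary of the gate separates it from the other runs. Therefore $v$ lies in no good necklace. Moreover, $v$ determines both $x^*$ and the exponent $g\mp j$ modulo $c$: we recover them by rotating this run to positions $0,\dots,k-1$. If $v$ is also a rotation of a marked word, that word must be $x^*$.

Since $x^*$ agrees with $x$ at $h$ and $h+1$, a coincidence is possible only between nodes that arise from marked words of the same type. All nodes arising from type in were assigned to $\Hin$, and all those arising from type out to $\Hout$. It remains to consider type core. An entry ramp at a port $p$ has $x^*_{p-1}=1$, and an exit ramp at $p$ has $x^*_p=1$. In neither case is $x^*$ marked, so $v$ is not a rotation of a core word. Finally, the exponents for entry ramps lie in the intervals $[p-k-2,p-1]$, and those for exit ramps lie in the intervals $[p+1,p+k+2]$. These intervals are pairwise disjoint as $p$ ranges over the ports.
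\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allV}]
First, we construct a spine. A core word remains a core word if we replace a token of its marker by $1$, or any other token by $0$. Thus every core word is connected to $1^k0^{c-k}$ by changes of one position at a time through core words. List the necklace of $1^k0^{c-k}$ starting at phase $p_1$, and insert the other core necklaces one by one as follows. Choose a core word $x'$ that is not yet present and differs in a single position $j$ from a core word $x$ that is present. Insert its necklace at $\varrho^jx$, using the conjugate $\varrho^jx'$. The inserted nodes have phases $j+1,\dots,j+c$. So the phase always increases by one, modulo $c$, along the list.

Delete the fewer than $c$ nodes that follow the last node whose phase is a port, and call the result $Z_0$. Both ends of $Z_0$ have port phases. Cyclically consecutive ports are at most $2c/R+1\le w$ apart. Hence each node of $Z_0$ is at most $w$ steps after an entry gate, and at most $w$ steps before an exit gate, along $Z_0$.

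Second, we attach leaves. For each good necklace, choose a contact of type core and a corresponding conjugate rotation of a core word. Discard the necklace if this rotation was deleted or is the last node of $Z_0$. At most $cV=o(n/c)$ necklaces are discarded. By Lemma~\ref{lem:good}, at least
\[
\ell=\lceil(1-\varepsilon)M/c\rceil
\]
good necklaces remain. Insert exactly $\ell$ of them as leaves, and order the nodes along the resulting path $Z$. This path has length at least $c\ell$. By Lemma~\ref{lem:leaves}, at least $2^\ell$ increasing paths join its ends. Note that $Z_0$ is still an increasing path.

Third, we find short routes to and from each node. Put $\lambda=c+2w$. An \emph{entrance} to $v\in Z$ is a walk from $s$ that stays in $\Hin$, then steps into $Z$, and follows an increasing path in $Z$ to $v$. An \emph{exit} from $v$ follows an increasing path in $Z$, then steps into $\Hout$, and stays there until it reaches $t$. We claim that every $v\in Z$ has an entrance and an exit of length at most $\lambda$.

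For a spine node, the nearby gates and their ramps give lengths at most $c+w$. Now let $u_1,\dots,u_c$ be a leaf, in its order in $Z$, and consider $u_i$.
\begin{itemize}
\item If $i\le w$, take an entrance to the spine node at which the leaf was inserted, and continue along $u_1,\dots,u_i$. The length is at most $c+2w$.
\item If $i>w$, some $u_{i'}$ with $i-w\le i'<i$ is conjugate to a node $\varrho^jx$ with $x$ of type in and $0\le j<k$. This node is reached from $s$ within $\Hin$ in $c+1+j$ steps, through the gate $\varrho^{-1}x$. It has an edge to $u_{i'+1}$. This gives an entrance of length at most $c+k+w$.
\item If $i>c-w$, follow the leaf to $u_c$, step to the next spine node, and take an exit from there. The length is at most $c+2w$.
\item If $i\le c-w$, some $u_{i'}$ with $i\le i'<i+w$ is conjugate to a node $\varrho^jx$ with $x$ of type out and $0\le j<k$. It has an edge to $\varrho^{j+1}x\in\Hout$. From there we reach $t$ in $k-j+c$ steps, through the gate $\varrho^{k+1}x$. This gives an exit of length at most $c+k+w$.
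\end{itemize}
Since $k\le w$, the claim follows.

Finally, we order these routes. Choose a shortest entrance and a shortest exit for each node of $Z$. Let $\Win\subseteq\Hin$ and $\Wout\subseteq\Hout$ be the sets of nodes outside $Z$ that they use. Let $W$ list $\Win$ by nondecreasing distance from $s$ within $\Hin$, then $Z$, and then $\Wout$ by nonincreasing distance to $t$ within $\Hout$. Lemma~\ref{lem:disjoint} shows that no node is listed twice. The first node is $s$ and the last is $t$. By Lemmas~\ref{lem:good} and~\ref{lem:disjoint}, and since $M\ge n/2$,
\[
|W|\le c\ell+o(n)\le M .
\]
The part of a chosen entrance that lies in $\Hin$ is a shortest walk in $\Hin$, so the entrance is increasing in $W$. The same holds for exits. In the notation of Lemma~\ref{lem:complete}, we therefore have $a\le\lambda$ on $\Win\cup Z$ and $b\le\lambda$ on $Z\cup\Wout$. Each node of $W$ lies on the concatenation of the chosen entrance and exit of some node of $Z$. Hence $a+b\le2\lambda$ on all of $W$.

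Let $u\to v$ be a forward edge in $W$. If $v\in\Win$, then $u\in\Win$. On $\Win$ the function $a$ equals the distance used for sorting, so $a(u)\le a(v)$. Similarly, if $u\in\Wout$, then $b(v)\le b(u)$. In the remaining case, $a(u)\le\lambda$ and $b(v)\le\lambda$. In every case $a(u)+1+b(v)\le2\lambda+1$. Lemma~\ref{lem:complete} now applies with $\Lambda=2\lambda+3$ and gives an ordering with
\[
\Lcov\le2c+\frac{12c}R+3\le(2+\varepsilon)c .
\]
Each increasing path between the ends of $Z$ extends to a trace by the chosen entrance and exit. Thus $\Ptot\ge2^\ell$ and $\Lmax\ge c\ell$, as required.
\end{proof}

\end{document}
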